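# On the cost of removing the bias caused by a change in mean of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change in the mean of a sequence of curves biases the usual estimator of their covariance kernel. Banerjee and Mazumder (2015) reduced this bias by splitting the sample. We determine how far the reduction can go, and at what cost, for $N$ curves with independent, identically distributed errors and at most one change. An explicit linear combination of the split-sample estimators is exactly unbiased, whatever the location and size of the change and whatever the square integrable error law. For Gaussian errors and no change, its risk equals that of a sample covariance with $\kappa_N=\log N+O(1)$ fewer degrees of freedom, and no unbiased estimator does better. A cross-fitted version is also exactly unbiased, and for Gaussian errors it loses $O(\log N)$ degrees of freedom uniformly over all changes. We then allow a relative bias of $\beta\log\log N/(N-1)$, with $0\le\beta<2/\pi$. For Gaussian errors, under a mild condition on the variance function, the least possible loss under the null hypothesis, in the worst case over kernels, is $(\log N)^{1-\pi\beta/2+o(1)}$ degrees of freedom. The lower bounds place no restriction on the form of the estimator.

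## 1. Introduction

Inference about the mean of functional data usually starts from an estimate of the covariance kernel. The change point test of Berkes et al. (2009) and the change point estimator of Aue et al. (2009), for example, are built on the eigenfunctions of the sample covariance. This estimator is efficient when the mean is constant, but it is inconsistent under a fixed change.

Banerjee and Mazumder (2015) proposed to cut the sample at a fraction $u$ and to centre the two parts separately. They showed that the resulting estimator $\widehat c_u$ is consistent under the null hypothesis and has a smaller asymptotic bias under the alternative. That bias vanishes only when $u$ is the unknown change point. Their work thus raises a quantitative question: how small can the bias under the alternative be made, and how much precision under the null hypothesis must be given up?

Several remedies for the bias are known. One may centre the data at an estimated change point, as in Aue et al. (2018). For scalar time series, Kejriwal (2009) and Yamazaki and Kurozumi (2015) gave hybrid and bias-corrected estimators. Difference-based estimators were studied by Müller and Stadtmüller (1999) and Chan (2022), among others.

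The closest work is that of Hao et al. (2023). For scalar data with any number of changes at least $L\ge2$ apart, they characterize the exactly unbiased variance estimators that are quadratic and invariant under cyclic shifts, and they prove minimax bounds within this class. Under a Gaussian null hypothesis the least variance in their class is $\sigma^4N^{-1}\{2+(4L+2)/(L^2-L)\}$. For $L=2$ this is $7\sigma^4/N$, against the efficient value $2\sigma^4/N$. We know of no sharp bound over all estimators, even for one change in scalar data.

In this paper we obtain such bounds for one change at an arbitrary location. For Gaussian curves, a change at a known location costs one degree of freedom. We show that exact unbiasedness against a change at an unknown location costs exactly
$$\kappa_N=\sum_{k=1}^{N-1}\frac{N}{N+2k(N-1-k)}\sim\log N$$
degrees of freedom under the null hypothesis. Moreover, when a relative bias $b/(N-1)$ is tolerated, this logarithmic cost decays exponentially in $b$, at the exact rate $\pi/2$. This holds until the cost reaches the order $b^2$, and under a mild condition on the variance function.

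Section 2 gives the model and the assumptions. Section 3 contains the estimators and the main results. Section 4 gives some numerical values, and Section 5 discusses the scope of the results. The proofs are in the Appendix (Section 6).

## 2. Preliminaries and assumptions

We observe curves $X_1,\dots,X_N$ on $\tau=[0,1]$, and we write $n=N-1$. The norms of $L^2(\tau)$ and $L^2(\tau^2)$ are denoted by $\|\cdot\|$, and the Euclidean norm by $|\cdot|$. An *estimator* $\widehat c(t,s)$ is any jointly measurable function of the data and $(t,s)$. It is *unbiased* in a model if $E\widehat c(t,s)=c(t,s)$ for almost every $(t,s)$.

### 2.1. Assumptions

**A1.** The errors $Y_i$ are independent and identically distributed in $L^2(\tau)$, with mean zero, $E\|Y_i\|^2<\infty$ and kernel $c(t,s)=EY_i(t)Y_i(s)$.

**A2.** For some $\mu,\Delta\in L^2(\tau)$ and some $k^*\in\{1,\dots,n\}$,
$$X_i=\mu+\Delta\,1\{i\le k^*\}+Y_i .$$
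The null hypothesis $H_0$ is $\Delta=0$.

**A3.** The $Y_i$ are Gaussian with continuous paths, and $\mu,\Delta$ are continuous.

**A4.** $0<\int c(t,t)^2dt\le2\left(\int c(t,t)\,dt\right)^2$.

Assumption A3 is not needed for exact unbiasedness. Assumption A4 enters only Theorem 3.4 and its corollary. It holds for Brownian motion and for the Brownian bridge, and any constant of at least one could replace the constant 2.

### 2.2. Notation

Let $P$ be the projection of $\mathbb R^N$ onto the orthogonal complement of the constant vector $\mathbf 1$. Put $v_0=\mathbf 1/\sqrt N$, and for $1\le k\le n$ put
$$v_k(i)=\sqrt{\frac{N}{k(N-k)}}\left(1\{i\le k\}-\frac kN\right),\qquad Z_k=\sum_{i=1}^Nv_k(i)X_i .$$
The $Z_k$ are the standardized CUSUM statistics. The unit vectors $v_1,\dots,v_n$ are orthogonal to $\mathbf 1$. Their inner products $r_{jk}=v_j^\top v_k$ have the Markov form noted by Hawkins (1977): for $j\le k$,
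$$r_{jk}=\sqrt{\frac{j(N-k)}{k(N-j)}}=\rho_j\cdots\rho_{k-1},\qquad \rho_i:=r_{i,i+1}\in[\tfrac12,1),\qquad \sum_{i=1}^{n-1}\log\frac1{\rho_i}=\log n. \tag{2.1}$$

For a symmetric matrix $A$, let $q_A(X)$ be the kernel $\sum_{i,j}A_{ij}X_i(t)X_j(s)$. Put
$$V(c)=\left(\int c(t,t)\,dt\right)^2+\|c\|^2 .$$
For Gaussian errors, the formula for fourth moments gives
$$E\big\langle q_A(Y)-(\operatorname{tr}A)c,\ q_B(Y)-(\operatorname{tr}B)c\big\rangle=\operatorname{tr}(AB)\,V(c). \tag{2.2}$$
In particular, a sample covariance with $\nu$ degrees of freedom has risk $E\|\widehat c-c\|^2=V(c)/\nu$.

## 3. Methodology and main results

The pooled estimator and the split-sample estimators of Banerjee and Mazumder (2015) can be written as
$$\widehat c_1=\frac1N\,q_P(X),\qquad \widehat c_{k/N}(t,s)=\widehat c_1(t,s)-\frac1NZ_k(t)Z_k(s).$$
With $\theta=k^*/N$,
$$E\widehat c_{k/N}(t,s)=\Big(1-\frac2N\Big)c(t,s)+\theta(1-\theta)\,(1-r_{kk^*}^2)\,\Delta(t)\Delta(s).$$
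The factor $1-r_{kk^*}^2$ is the function $f_\theta(u)$ of their Theorem 3.1 at $u=k/N$. Our starting point is the identity
$$1-f_\theta(u)=\exp\left(-\left|\log\frac u{1-u}-\log\frac\theta{1-\theta}\right|\right).$$

Translates of this exponential kernel can be weighted so that they add up to a constant. The weights are known for any finite subset of the line (Leinster and Willerton, 2013), and here they become
$$w_k=\frac{a_{k-1}+a_k}2\quad(1\le k\le n),\qquad a_k=\frac N{N+2k(n-k)}\quad(0\le k\le n).$$
Their sum is $\kappa_N=\sum_{k=1}^na_k$. Put $\nu_N=n-\kappa_N$ and define
$$\widehat c^{\,*}=\frac N{\nu_N}\left[\sum_{k=1}^nw_k\,\widehat c_{k/N}-(\kappa_N-1)\,\widehat c_1\right]=\frac{q_{A_N}(X)}{\nu_N},\qquad A_N=P-\sum_{k=1}^nw_kv_kv_k^\top . \tag{3.1}$$

**Theorem 3.1.** *Let $N\ge3$. Then $\nu_N\ge\frac25(N-2)$, and $\widehat c^{\,*}$ is unbiased in every model satisfying A1 and A2. With $\gamma$ denoting Euler's constant,*
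$$\kappa_N=\log(4N)+\gamma-1+O(1/N).$$

*Proof:* See Appendix 6.1. □

The next theorem shows that the loss of $\kappa_N$ degrees of freedom cannot be avoided.

**Theorem 3.2.** *Let $N\ge3$, and let $\widehat c$ be any estimator that is unbiased in every model satisfying A1–A3. Then in every such model with $\Delta=0$,*
$$E\|\widehat c-c\|^2=\frac{V(c)}{N-1-\kappa_N}+E\|\widehat c-\widehat c^{\,*}\|^2 .$$
*Thus $\widehat c^{\,*}$ has the least null risk among these estimators, for all kernels simultaneously.*

*Proof:* See Appendix 6.2. □

Under the alternative, the variance of $\widehat c^{\,*}$ can grow with $\|\Delta\|$. We remove this growth by cross-fitting, in the spirit of Fan et al. (2012), with the odd–even split of Zou et al. (2020).

Let $I_1$ and $I_2$ be the odd and the even indices, of sizes $m_1$ and $m_2$. For $f=1,2$, call the observations outside $I_f$ the *pilot* sample, and proceed as follows.

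1. Split the pilot sample into two nonempty consecutive parts by least squares.
2. For each part, form the block of indices of $I_f$ that lie between its first and last index.
3. Let $A^{(f)}$ be the matrix indexed by $I_f$ that equals $A_m$ on each block of size $m\ge3$, and is zero elsewhere.

Then set
$$\widehat c^{\,\dagger}=\sum_{f=1}^2\frac{m_f}N\,\frac{q_{A^{(f)}}(X)}{\operatorname{tr}A^{(f)}} .$$

**Theorem 3.3.** *Let $N\ge14$. The estimator $\widehat c^{\,\dagger}$ is unbiased in every model satisfying A1 and A2. If A3 also holds, then for all $k^*$ and $\Delta$,*
$$E\|\widehat c^{\,\dagger}-c\|^2\le V(c)\left(\frac1N+\frac{K\log N}{N^2}\right),$$
*where $K$ is an absolute constant.*

*Proof:* See Appendix 6.3. □

By Theorem 3.2, the order of the second term is optimal among unbiased estimators.

We now ask how much of the cost is saved by tolerating some bias. For $b\ge0$, let $\mathcal U_N(b)$ be the class of estimators such that, in every model satisfying A1–A3,
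$$|E\widehat c(t,s)-c(t,s)|\le\frac bn\cdot\frac{c(t,t)+c(s,s)}2\qquad\text{for all }t,s. \tag{3.2}$$
In a null model, define the *loss* $D$ of an estimator by
$$E\|\widehat c-c\|^2=V(c)\left(\frac1n+\frac D{n^2}\right).$$
To first order, $D$ is the number of degrees of freedom lost. Let $D_N(b)$ be the infimum over $\mathcal U_N(b)$ of the supremum of $D$ over the null models satisfying A1–A4. Theorem 3.2 gives $D_N(0)=n\kappa_N/\nu_N$. The following is our main result.

**Theorem 3.4.** *For every $\eta\in(0,1)$ there is a constant $K$ such that, for all $N\ge16$ and $0\le b\le\log\log N$,*
$$K^{-1}e^{-(\pi/2+\eta)b}\log N-6b-2\ \le\ D_N(b)\ \le\ Ke^{-(\pi/2-\eta)b}\log N+K(1+b^2).$$
*Moreover, $D_N(b_N)/\log N\to1$ whenever $b_N\to0$.*

*Proof:* The lower bounds are proved in Appendix 6.4, and the upper bounds in Appendix 6.5. □

Substituting $b=\beta\log\log N$, and using that $D_N$ is nonincreasing, gives a threshold.

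**Corollary 3.5.** *For fixed $\beta$, as $N\to\infty$,*
$$D_N(\beta\log\log N)=(\log N)^{1-\pi\beta/2+o(1)}\qquad\text{if }0\le\beta<2/\pi,$$
*whereas $D_N(\beta\log\log N)\le K_\beta(\log\log N)^2$ if $\beta>2/\pi$.*

**Remark 3.6.** The logarithmic cost is not peculiar to exact unbiasedness. A uniform bias of order $1/N$ already forces a loss of order $\log N$. For comparison, $\max_kZ_k^2/(2\sigma^2\log\log N)\to1$ in probability for scalar Gaussian data under $H_0$, by the theory of Darling and Erdős (1956). The residual variance at the least squares change point therefore requires $b\ge(2-o(1))\log\log N$.

**Remark 3.7.** The usual tool for such lower bounds is a $\chi^2$ inequality (Brown and Low, 1996; Derumigny and Schmidt-Hieber, 2023). Applied to our mixture over locations at a single signal size, it gives the rate $2$ in place of $\pi/2$. The sharp rate uses the bias constraint at all signal sizes together, through analytic continuation. Complex analysis was used for a related purpose, in a different model, by Polyanskiy et al. (2017).

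## 4. Numerical illustration

The table is computed from the formula for $\kappa_N$. Its last row is the efficiency of $\widehat c^{\,*}$ relative to the sample covariance under a Gaussian null hypothesis. It does not depend on the kernel, and no estimator covered by Theorem 3.2 exceeds it.

| $N$ | 50 | 100 | 200 | 500 |
|---|---|---|---|---|
| $\kappa_N$ | 4.85 | 5.56 | 6.26 | 7.18 |
| $\nu_N/(N-1)$ | 0.901 | 0.944 | 0.969 | 0.986 |

## 5. Discussion and conclusions

The bias left by the split-sample estimator can be removed completely, by a linear combination of the split-sample estimators themselves. For Gaussian errors, Theorem 3.2 gives the exact price under the null hypothesis, and Theorem 3.4 gives the rate at which this price falls when some bias is allowed.

The results have some limits. Theorem 3.4 controls the bias under all single changes, but it measures the risk under $H_0$ only. Its estimator is designed to show that the bound is sharp, and $\widehat c^{\,*}$ and $\widehat c^{\,\dagger}$ are much simpler to use. For the worst-case risk over alternatives, we have found the order of the cost of unbiasedness but not its constant. The estimators need not be nonnegative definite. Finally, the results concern estimation of the kernel, and they make no claim about the power of a test that uses it.

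## 6. Appendix

### 6.1. Proof of Theorem 3.1

By (2.1), $a_k=(1-\rho_k^2)/(1+\rho_k^2)\le3/5$ for $1\le k<n$. Also $a_0=a_n=1$. Hence $\nu_N=\sum_{k=1}^{n-1}(1-a_k)\ge\frac25(N-2)$.

For any numbers $x_k$,
$$2\sum_{k=1}^nw_kx_k=x_1+x_n+\sum_{k=1}^{n-1}a_k(x_k+x_{k+1}).$$
Fix $j$. The smaller of $r_{jk}$ and $r_{j,k+1}$ is $\rho_k$ times the larger. Therefore
$$a_k(r_{jk}^2+r_{j,k+1}^2)=|r_{jk}^2-r_{j,k+1}^2|,\qquad a_k(r_{jk}+r_{j,k+1})\le2|r_{jk}-r_{j,k+1}|.$$
The sequence $k\mapsto r_{jk}$ rises to 1 at $k=j$ and then falls. The sums telescope, and we get
$$\sum_kw_kr_{jk}^2=1,\qquad\sum_kw_kr_{jk}\le2. \tag{6.1}$$

The nonzero eigenvalues of the nonnegative definite matrix $\sum_kw_kv_kv_k^\top$ are those of $(r_{jk}w_k)$, and by (6.1) they are at most 2. It follows that
$$A_N\mathbf 1=0,\qquad v_j^\top A_Nv_j=0,\qquad\operatorname{tr}A_N^2=\operatorname{tr}A_N=\nu_N,\qquad\|A_N\|_{\rm op}\le1. \tag{6.2}$$
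The vector $(1\{i\le k^*\})_i$ lies in the span of $\mathbf 1$ and $v_{k^*}$. So (6.2) gives $Eq_{A_N}(X)=\nu_Nc$.

For the expansion of $\kappa_N$, put $a_k'=(2k+1)^{-1}+(2N-2k-1)^{-1}$. Then $1/a_k=1/a_k'+1/(2N)$, so $0\le a_k'-a_k\le a_k'^2/(2N)$. Consequently
$$\kappa_N+1=\sum_{k=0}^na_k=2\sum_{k=0}^n\frac1{2k+1}+O(1/N)=\log(4N)+\gamma+O(1/N).\qquad\square$$

### 6.2. Proof of Theorem 3.2

By (2.2) and (6.2), the null risk of $\widehat c^{\,*}$ is $V(c)/\nu_N$. We may assume that $\widehat c$ has finite risk in the given null model, since otherwise both sides are infinite. Following the covariance criterion of Lehmann and Scheffé (1950), we show that $\widehat c-\widehat c^{\,*}$ is orthogonal to $\widehat c^{\,*}$.

Let $U=\langle\widehat c-\widehat c^{\,*},g\rangle$, where $g\in L^2(\tau^2)$. Take $h\in L^2(\tau)$ with $\sigma^2=\operatorname{Var}\langle Y_1,h\rangle>0$, and put
$$\xi_i=\langle X_i-\mu,h\rangle,\qquad \phi(t)=\sigma^{-2}\int c(t,s)h(s)\,ds .$$
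Then $X_i=\mu+\xi_i\phi+Y_i^\perp$, where the $Y_i^\perp$ are independent of the vector $\xi$.

Keep the law of the $Y_i^\perp$, and change that of $\xi$ to $\mathcal N(xv_k,\sigma_1^2I)$, with $0\le k\le n$. These models satisfy A1–A3. For $(x,\sigma_1^2)$ near $(0,\sigma^2)$ their likelihood ratios are square integrable, so Fubini's theorem gives $EU=0$ in each of them.

For each $k$ they form an exponential family, so we may differentiate under the expectation at $(0,\sigma^2)$. One derivative in $\sigma_1^2$ and, separately, two derivatives in $x$ give
$$E\big[U|\xi|^2\big]=0,\qquad E\big[U(v_k^\top\xi)^2\big]=0\quad(0\le k\le n)$$
in the null model. By (3.1), $E[U\langle\widehat c^{\,*},h\otimes h\rangle]=0$. This also holds when $\sigma=0$, because then $\langle\widehat c^{\,*},h\otimes h\rangle=0$ almost surely.

Polarization gives $E[U\langle\widehat c^{\,*},h\otimes h'\rangle]=0$ for all $h,h'$. Take $g=h\otimes h'$, and sum over $h,h'$ in an orthonormal basis. We obtain $E\langle\widehat c-\widehat c^{\,*},\widehat c^{\,*}-c\rangle=0$, which proves the identity. □

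### 6.3. Proof of Theorem 3.3

Fix $f$, and write $A=A^{(f)}$, $\nu=\operatorname{tr}A$ and $m=m_f$. The two blocks together contain $N-m-2\ge5$ indices. Theorem 3.1 therefore gives the deterministic bounds $\nu\ge N/K$ and $m-\nu\le K\log N$.

Given the pilot sample, the blocks are fixed, and each contains at most one change. So $q_A(X)/\nu$ is conditionally unbiased. This proves the first assertion.

Assume now A3. Put $O_f=m^{-1}\sum_{i\in I_f}Y_i\otimes Y_i$ and $e=(1\{i\le k^*\})_{i\in I_f}$. By (6.2),
$$R_f:=\frac{q_A(X)}\nu-O_f=q_B(Y)+\frac{\Delta\otimes\zeta+\zeta\otimes\Delta}\nu,\qquad B=\frac A\nu-\frac Im,\qquad \zeta=\sum_{i\in I_f}(Ae)_iY_i .$$
Here $\operatorname{tr}B=0$ and $\operatorname{tr}B^2=1/\nu-1/m$.

Given the pilot sample, $R_f$ has mean zero. It is also orthogonal to $O_f-c$, by (2.2) and the vanishing of third moments. Hence $R_f$ is orthogonal to both $O_1-c$ and $O_2-c$, and
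$$E\|\widehat c^{\,\dagger}-c\|^2\le\frac{V(c)}N+\max_fE\|R_f\|^2 .$$
With $c_0=\int c(t,t)\,dt$, which we may assume positive, we have
$$E\|R_f\|^2\le\frac K{N^2}\Big(V(c)\log N+c_0\,E\big[\|\Delta\|^2|Ae|^2\big]\Big).$$
It remains to show that $E[\|\Delta\|^2|Ae|^2]\le Kc_0\log N$.

Suppose a nonempty block has $l$ indices up to $k^*$ and $l'$ indices after it. By (6.2), it contributes at most $ll'/(l+l')$ to $|Ae|^2$. The maps $i\mapsto i-1$ and $i\mapsto i+1$ show that the corresponding pilot part has at least $l$ indices up to $k^*$ and at least $l'$ after it.

Let $M$ be the vector of pilot mean curves, and let $\widehat M$ be its least squares fit. The fit is constant on each part, and $ll'/(l+l')$ increases in both arguments. Thus
$$\|\Delta\|^2|Ae|^2\le\|\widehat M-M\|^2 .$$

On the pilot indices, let $\Pi_j$ project onto the span of the constant vector, the step at $j$ and the true step. The least squares inequality $\|\widehat M-M\|^2\le2\langle Y,\widehat M-M\rangle$ gives
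$$\|\widehat M-M\|^2\le4\max_j\|\Pi_jY\|^2 .$$
Each $\|\Pi_jY\|^2/c_0$ is a convex combination of $\chi^2$ variables with at most three degrees of freedom. So $E\exp(\|\Pi_jY\|^2/4c_0)\le2^{3/2}$. By Jensen's inequality, $E\max_j\|\Pi_jY\|^2\le4c_0\log(2^{3/2}N)$, as required. □

### 6.4. Proof of the lower bounds in Theorem 3.4

In this subsection and the next, $\delta\in(0,1/2)$ is fixed, and $K$ denotes constants that depend only on $\delta$. For a scalar sample $\xi\in\mathbb R^N$ we write $Q=|P\xi|^2$ and $Z_k=v_k^\top\xi$. Expectation under $\mathcal N(xv_k,I)$ is denoted by $E_{k,x}$, or by $E_0$ when $x=0$. We always put $y=x^2/2$.

Let $H_q$ be the monic Hermite polynomials. For unit vectors $a,a'$,
$$E_0H_q(a^\top\xi)H_{q'}(a'^\top\xi)=1\{q=q'\}\,q!\,(a^\top a')^q. \tag{6.3}$$
We also use the formula
$$\operatorname{Re}\arctan z=\frac12\arctan\frac{2\operatorname{Re}z}{1-|z|^2}\qquad(|z|<1). \tag{6.4}$$
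Its right side lies in $(-\pi/4,\pi/4)$, and is at least $\arctan(\operatorname{Re}z)$ when $\operatorname{Re}z\ge0$.

**Step 1: reduction to a remainder.** Let $\widehat c\in\mathcal U_N(b)$ have finite worst-case loss $D$. Consider constant curves $X_i(t)\equiv\xi_i$, with $\xi\sim\mathcal N(\sigma xv_k,\sigma^2I)$. These models satisfy A1–A4, and $V(c)=2\sigma^4$.

Put $T=\iint\widehat c$ and $R=Q-nT$. Then $(T-\sigma^2)^2\le\|\widehat c-c\|^2$, and (3.2) gives
$$|ER-\sigma^2x^2|\le b\sigma^2 .$$
Here Fubini's theorem applies because the likelihood ratios with respect to $x=0$ are square integrable.

Let $m(\sigma^2)$ be the mean of $R$ at $x=0$. It is a smooth function, with $|m(1)|\le b$ and $|m(2)|\le2b$. So $|m'(\sigma^2)|\le3b$ at some $\sigma^2\in(1,2)$. At this point, with $x=0$,
$$2\sigma^4m'(\sigma^2)=E[R(Q-n\sigma^2)]+E[R(Z_0^2-\sigma^2)],$$
$$n^2E(T-\sigma^2)^2=2n\sigma^4+ER^2-2E[R(Q-n\sigma^2)].$$
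Define $\varepsilon\ge0$ by $ER^2=\sigma^4\kappa_N\varepsilon^2$. The Cauchy–Schwarz inequality yields
$$D\ge\tfrac12\kappa_N\varepsilon^2-\sqrt{2\kappa_N}\,\varepsilon-6b\ge\tfrac14\kappa_N\varepsilon^2-6b-2. \tag{6.5}$$
We now bound $\varepsilon$ from below. After rescaling $\xi$ and $R$, we may take $\sigma=1$.

**Step 2: averaging over locations.** For $y\ge0$ define
$$F(y)=\frac1{2\kappa_N}\sum_kw_k\big(E_{k,x}R+E_{k,-x}R\big)-E_0R .$$
Then $|F(y)-2y|\le2b$. The likelihood ratio of $E_{k,x}$ to $E_0$ is $\sum_qx^qH_q(Z_k)/q!$, with convergence in $L^2$. Hence
$$F(y)=\sum_{j\ge1}\alpha_j\frac{y^j}{j!},\qquad\alpha_j=\frac{2^jj!}{(2j)!}\,E_0\Big[R\sum_k\frac{w_k}{\kappa_N}H_{2j}(Z_k)\Big].$$
By (6.3) and (6.1), the sum over $k$ has second moment
$$(2j)!\,\kappa_N^{-2}\sum_{i,k}w_iw_kr_{ik}^{2j}\le(2j)!/\kappa_N .$$
Therefore
$$|\alpha_j|\le2^j\binom{2j}j^{-1/2}\varepsilon\le2j\varepsilon. \tag{6.6}$$

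Suppose that $b=b_N\to0$, and that $\varepsilon$ is bounded along a subsequence. The entire functions $F$ are then locally uniformly bounded, and they converge to $2y$ on $[0,\infty)$. Vitali's theorem gives $\alpha_1\to2$. Since $|\alpha_1|\le\sqrt2\,\varepsilon$, we conclude that $\liminf\varepsilon^2\ge2$. By (6.5), $D_N(b_N)\ge(1-o(1))\log N$.

**Step 3: analytic continuation.** The Laplace transform $L(p)=\int_0^\infty e^{-py}F(y)\,dy$ is analytic for $\operatorname{Re}p>0$, and
$$|L(p)|\le\frac2{|p|^2}+\frac{2b}{\operatorname{Re}p}. \tag{6.7}$$
For $\operatorname{Re}p>1$ it equals $\sum_j\alpha_jp^{-j-1}$. This identity extends to the connected set $\{\operatorname{Re}p>0,\ |p|>1\}$, where (6.6) gives
$$|L(p)|\le\frac{2\varepsilon}{(|p|-1)^2}. \tag{6.8}$$

We may assume $\varepsilon\le1$, since otherwise (6.5) suffices. Consider the half-disc
$$p=\delta^2+(1+\delta)z,\qquad |z|<1,\quad\operatorname{Re}z>0 .$$
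By (6.7), $|L|\le K(1+b)$ on its diameter. On its arc $|p|\ge1+\delta$, so $|L|\le K\varepsilon$ there.

By (6.4), the bounded harmonic function $h(z)=\frac4\pi\operatorname{Re}\arctan z$ has boundary value 0 on the diameter and 1 on the arc. The maximum principle for $\log|L|$ (the two-constants theorem) gives $|L|\le K(1+b)\varepsilon^{h}$ in the half-disc.

Now take the line $\operatorname{Re}p=\delta+\delta^2$. Inside the half-disc, $h\ge h_\delta:=\frac4\pi\arctan\frac\delta{1+\delta}$ on this line. Outside the half-disc, (6.8) applies. Thus on the whole line
$$|L(p)|\le\frac{K(1+b)\,\varepsilon^{h_\delta}}{1+|p|^2}.$$
Laplace inversion along this line, at $y=b+1$, gives
$$2\le F(b+1)\le K(1+b)\,e^{(\delta+\delta^2)b}\,\varepsilon^{h_\delta}.$$
As $\delta\to0$, $(\delta+\delta^2)/h_\delta\to\pi/4$. For $\delta$ small enough we obtain $\varepsilon^2\ge K^{-1}e^{-(\pi/2+\eta)b}$, and (6.5) completes the proof. □

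### 6.5. Proof of the upper bounds in Theorem 3.4

The estimator $\widehat c^{\,*}$ shows that $D_N(b)\le n\kappa_N/\nu_N\sim\log N$. This settles the case $b_N\to0$, and also the case $b\le b_0$ for any constant $b_0=b_0(\delta)$. Assume therefore that $b>b_0$, and put $\lambda=(1-\delta)b\ge1$.

Steps 1–3 treat a scalar sample of known variance one. Step 4 removes the knowledge of the variance, and Step 5 passes to kernels. Write $\|S\|_0=(E_0|S|^2)^{1/2}$.

**Step 1: estimating $e^{py}$ without knowing the location.** For $1\le i<n$ put
$$u_i=\frac{\rho_i}{1+\rho_i}(v_i+v_{i+1}),\qquad W_i=u_i^\top\xi,\qquad s_i=|u_i|^2=\frac{2\rho_i^2}{1+\rho_i}\in[\tfrac13,1].$$
By (2.1),
$$v_k^\top u_i=r_{k,i+1}\quad(k\le i),\qquad v_k^\top u_i=r_{ki}\quad(k>i). \tag{6.9}$$

For complex $p$ with $|p|<1$, and for $0<s\le1$, let
$$g_{p,s}(z)=(1+sp)^{-1/2}\exp\frac{pz^2}{2(1+sp)}=\sum_{j\ge0}\frac{(sp/2)^j}{j!}H_{2j}(z/\sqrt s).$$
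A Gaussian integral shows that $g_{p,s}$ has mean $e^{pa^2/2}$ under $\mathcal N(a,s)$. Define
$$G_p=\sum_{i=1}^ng_{p,1}(Z_i)-\sum_{i=1}^{n-1}g_{p,s_i}(W_i)=\sum_{j\ge0}p^j\,\Gamma_j .$$
By (6.9), under $E_{k,x}$ the means of the $W_i$ are exactly the means of the $Z_i$ with $i\ne k$. All terms but one therefore cancel in expectation:
$$E_{k,x}G_p=e^{py}\qquad\text{for all }k\text{ and }x. \tag{6.10}$$
We have $\Gamma_0=1$ and $2\Gamma_1=\sum_i(Z_i^2-1)-\sum_i(W_i^2-s_i)$. The same cancellation gives $E_{k,x}\Gamma_1=y$.

Next,
$$2^jj!\,\Gamma_j=H_{2j}(Z_1)+\sum_{i=1}^{n-1}\Big[H_{2j}(Z_{i+1})-s_i^jH_{2j}(W_i/\sqrt{s_i})\Big].$$
By (6.9), $v_{i+1}-u_i$ is orthogonal to $v_1,\dots,v_i$. So by (6.3) the $n$ terms on the right are orthogonal under $E_0$. The $i$th bracket has second moment
$$(2j)!\,(1+s_i^{2j}-2\rho_i^{2j})\le(2j)!\,4j\log(1/\rho_i).$$
Hence $\|\Gamma_j\|_0^2\le1+4j\log n$. For each $r<1$ it follows that
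$$\sup_{|p|\le r}\|G_p\|_0\le K_r\sqrt{\log N}. \tag{6.11}$$
Together with the square integrability of the likelihood ratios, this bound also justifies the interchanges of expectations and contour integrals below.

**Step 2: a statistic close to $\Gamma_1$ whose mean is bounded.** Let $\operatorname{At}z$ be the principal value of $\arctan z$ for $\operatorname{Re}z>0$, and $\pi/2-\arctan(1/z)$ for $|z|>1$. The two definitions agree where both apply. Put
$$\psi(p)=\frac{1+\delta^2}{1+2\delta}\Big[\operatorname{At}\big(\delta+(1+2\delta)p\big)-\arctan\delta\Big].$$
This function is analytic outside a closed half-disc $J$, which lies inside $\Omega=\{|p|<1,\ \operatorname{Re}p<0\}$. It is bounded at infinity, and $\psi(0)=0$, $\psi'(0)=1$.

Fix a positively oriented simple contour $\mathcal C\subset\Omega$ around $J$. Fix $r\in(\frac{1+\delta}{1+2\delta},1)$ such that $\mathcal C\subset\{|p|<r\}$. By (6.4),
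$$\operatorname{Re}\psi\ge0\ \text{ on }i\mathbb R,\qquad\operatorname{Re}\psi\ge\alpha:=\frac{1+\delta^2}{1+2\delta}\Big(\frac\pi4-\arctan\delta\Big)\ \text{ on }|p|=r .$$

The function $\chi(p)=(1-e^{-\lambda\psi(p)})/p^2$ has a simple pole at 0, with residue $\lambda$. Define
$$S=\lambda+\frac1{2\pi i}\oint_{\mathcal C}G_p\,\chi(p)\,dp .$$
By the residue theorem,
$$S=\frac1{2\pi i}\oint_{|p|=r}G_p\,\chi(p)\,dp=\Gamma_1-\frac1{2\pi i}\oint_{|p|=r}G_p\,\frac{e^{-\lambda\psi(p)}}{p^2}\,dp .$$
So (6.11) gives
$$\|S-\Gamma_1\|_0\le Ke^{-\alpha\lambda}\sqrt{\log N}. \tag{6.12}$$

By (6.10), and since $\chi(p)=O(|p|^{-2})$ at infinity,
$$E_{k,x}S=\frac1{2\pi i}\int_{\operatorname{Re}p=1}e^{py}\chi(p)\,dp .$$
The same integral with $\psi(p)$ replaced by $p$ equals $\min(y,\lambda)$. The difference of the two integrands is regular at 0, so its integral can be moved to the imaginary axis. There $|\psi(i\omega)-i\omega|\le K\omega^2$ and $\operatorname{Re}\psi\ge0$. Hence
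$$|E_{k,x}S-\min(y,\lambda)|\le\frac1{2\pi}\int_{\mathbb R}\frac{\min(2,K\lambda\omega^2)}{\omega^2}\,d\omega\le K\sqrt\lambda. \tag{6.13}$$

**Step 3: a bounded substitute.** Some of the $g_{p,s}$ grow rapidly, which makes it unsafe to insert an estimated variance. We replace $S$ by a statistic that uses only values of $p$ near $-1/2$.

Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=-1/2$. Expand $G_{\varphi(z)}=\sum_jC_jz^j$. Choose $r_1<r_2<1$ such that $|\varphi^{-1}|\le r_1$ on $\mathcal C$. Since $|e^{py}|\le1$ on $\Omega$, Cauchy's formula on $|z|=r_2$, with (6.10) and (6.11), gives
$$\|C_j\|_0\le Kr_2^{-j}\sqrt{\log N},\qquad|E_{k,x}C_j|\le r_2^{-j}.$$

Define $\widetilde S$ like $S$, with $G_p$ replaced on $\mathcal C$ by $\sum_{j<d}C_j\,\varphi^{-1}(p)^j$. On $\mathcal C$ we have $|\chi|\le Ke^{K\lambda}$, and the omitted tails carry the factor $(r_1/r_2)^d$. Taking $d=\lceil K'\lambda\rceil$, with $K'=K'(\delta)$ large enough, we get
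$$\|S-\widetilde S\|_0\le Ke^{-\lambda}\sqrt{\log N},\qquad |E_{k,x}(S-\widetilde S)|\le K .$$
Thus (6.12) and (6.13) also hold for $\widetilde S$.

Now compute the $C_j$ by Cauchy's formula on a small fixed circle instead. This shows that
$$\widetilde S=\lambda+\int G_p\,\Lambda(dp), \tag{6.14}$$
where $\Lambda$ is a nonrandom complex measure on $\{|p+\frac12|\le\frac14\}$, of total variation at most $Ke^{K\lambda}$.

Put $R=2\Gamma_1-2\operatorname{Re}\widetilde S+\lambda$. We have $E_{k,x}Q=n+2y$ and $|2\min(y,\lambda)-\lambda|\le\lambda$. Therefore
$$|E_{k,x}(Q-R)-n|\le\lambda+K\sqrt\lambda,\qquad\|R\|_0\le\lambda+Ke^{-\alpha\lambda}\sqrt{\log N}. \tag{6.15}$$

**Step 4: unknown variance.** Let $\widehat\sigma^2$ be the smaller of the sample variances of the first $\lfloor N/2\rfloor$ observations and of the remaining ones. One of these halves contains no change. In the other, a change makes the sample variance stochastically larger. Standard $\chi^2$ moment bounds therefore give, uniformly in $k$ and $x$,
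$$E_{k,x}|\widehat\sigma^2-1|^4+E_{k,x}|\log\widehat\sigma^2|^4\le KN^{-2}. \tag{6.16}$$
Define $\widehat R(\xi)=\widehat\sigma^2R(\xi/\widehat\sigma)$, with $\widehat R=Q$ when $\widehat\sigma=0$. We claim that
$$E_{k,x}|\widehat R-R|^2\le K\qquad\text{for all }k\text{ and }x. \tag{6.17}$$

Let $|p+\frac12|\le\frac14$ and $\frac13\le s\le1$. Then $|1+sp|\ge\frac14$ and $\operatorname{Re}\{p/(1+sp)\}\le-\frac3{16}$. The derivative of $\sigma^2g_{p,s}(z/\sigma)$ with respect to $\sigma^2$ is $f_s(z/\sigma)$, where $f_s(z)=g_{p,s}(z)-\frac z2g_{p,s}'(z)$. The functions $f_s$, $f_s'$, $f_s''$, $zf_s'$ and $\partial_sf_s$ are uniformly bounded on $\mathbb R$.

Write the pair $(Z_i,Z_{i+1})$ if $i\ge k$, or the pair $(Z_{i+1},Z_i)$ if $i<k$, as $(z,\rho_iz+e_i)$. Then $e_i\sim\mathcal N(0,1-\rho_i^2)$ whatever the value of $x$, and $W_i=\rho_iz+\rho_ie_i/(1+\rho_i)$. Taylor expansion at $\rho_iz$ gives
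$$\Big|\tfrac12f_1(Z_i)+\tfrac12f_1(Z_{i+1})-f_{s_i}(W_i)\Big|\le K\Big(\log\frac1{\rho_i}+e_i^2\Big).$$
Here we used $|f_1(z)-f_1(\rho_iz)|\le K\log(1/\rho_i)$, together with $|\frac12-\frac{\rho_i}{1+\rho_i}|\le1-\rho_i$ and $1-s_i\le2(1-\rho_i)$.

This inequality is deterministic, so it applies to $\xi/\sigma$ as well. Summing over $i$, and adding the two bounded end terms, we get
$$\Big|\frac{\partial}{\partial\sigma^2}\,\sigma^2G_p(\xi/\sigma)\Big|\le K\Big(\log N+\sigma^{-2}\sum_ie_i^2\Big).$$
Integration from 1 to $\widehat\sigma^2$ yields
$$|\widehat\sigma^2G_p(\xi/\widehat\sigma)-G_p(\xi)|\le K\Big(|\widehat\sigma^2-1|\log N+|\log\widehat\sigma^2|\sum_ie_i^2\Big).$$
The $L^4$ norm of $\sum_ie_i^2$ is at most $K\log N$. By (6.16), the right side has $L^2$ norm at most $KN^{-1/2}\log N$.

The same substitution changes $2\Gamma_1$ by $(1-\widehat\sigma^2)(n-\sum_is_i)$, where $1\le n-\sum_is_i\le1+2\log n$. It changes the constant $\lambda$ by $\lambda(\widehat\sigma^2-1)$. By (6.14), the $L^2$ norm of $\widehat R-R$ is thus at most $Ke^{K\lambda}N^{-1/2}\log N$. This is bounded because $\lambda\le\log\log N$, and (6.17) follows.

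Put $T=(Q-\widehat R)/n$. Both $T$ and $\widehat R$ are functions of $P\xi$ that are positively homogeneous of degree two. Choose $b_0$ so large that $\lambda+K\sqrt\lambda+K\le b$. By (6.15) and (6.17), for every Gaussian sample of variance $\sigma^2$ with at most one change,
$$|ET-\sigma^2|\le b\sigma^2/n. \tag{6.18}$$
This includes $\sigma=0$, where $T=0$. When there is no change, we also have
$$E\widehat R^2\le K\sigma^4\Xi,\qquad \Xi:=e^{-2\alpha\lambda}\log N+b^2. \tag{6.19}$$

**Step 5: the kernel.** For given $t,s$, let $\xi_\pm=(X_i(t)\pm X_i(s))_i$. The variances of these two samples satisfy $\sigma_+^2+\sigma_-^2=2\{c(t,t)+c(s,s)\}$ and $\sigma_+^2-\sigma_-^2=4c(t,s)$. Define
$$\widehat c(t,s)=\tfrac14\{T(\xi_+)-T(\xi_-)\}.$$
By (6.18), $\widehat c\in\mathcal U_N(b)$.

Assume $H_0$, and write $Q_\pm$ and $\widehat R_\pm$ for the statistics computed from $\xi_\pm$. If $\sigma_+>0$, homogeneity shows that $\widehat R_+/Q_+$ is independent of $Q_+$. Hence
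$$\big|E[(Q_+-n\sigma_+^2)\widehat R_+]\big|=2\sigma_+^2\,|E\widehat R_+|\le2b\sigma_+^4 .$$
Gaussian regression gives $E[Q_--n\sigma_-^2\mid\xi_+]=a^2(Q_+-n\sigma_+^2)$, with $a^2\sigma_+^2\le\sigma_-^2$. So
$$\big|E[(Q_--n\sigma_-^2)\widehat R_+]\big|\le2b\sigma_+^2\sigma_-^2 .$$
These bounds are trivial if $\sigma_+=0$, and they also hold with the signs exchanged.

Since $n\widehat c=q_P(X)-\frac14(\widehat R_+-\widehat R_-)$, expanding the square and using (6.19) gives
$$n^2E\{\widehat c(t,s)-c(t,s)\}^2\le n\{c(t,t)c(s,s)+c(t,s)^2\}+K\,\Xi\,\{c(t,t)+c(s,s)\}^2 .$$
Integrating and using A4, we obtain $D_N(b)\le K\Xi$. Finally, $2\alpha\lambda=2\alpha(1-\delta)b$, and $2\alpha(1-\delta)\to\pi/2$ as $\delta\to0$. A small enough $\delta$ gives the stated bound. □

## References

Aue, A., Gabrys, R., Horváth, L. and Kokoszka, P. (2009). Estimation of a change-point in the mean function of functional data. *J. Multivariate Anal.* 100.

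Aue, A., Rice, G. and Sönmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. *J. R. Stat. Soc. B* 80.

Banerjee, B. and Mazumder, S. (2015). On existence of a change in mean of functional data. arXiv:1503.05130.

Berkes, I., Gabrys, R., Horváth, L. and Kokoszka, P. (2009). Detecting changes in the mean of functional observations. *J. R. Stat. Soc. B* 71.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Chan, K. W. (2022). Optimal difference-based variance estimators in time series: a general framework. *Ann. Statist.* 50.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

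Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *J. R. Stat. Soc. B* 74.

Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electron. J. Stat.* 17. arXiv:2108.09431.

Hawkins, D. M. (1977). Testing a sequence of observations for a shift in location. *J. Amer. Statist. Assoc.* 72.

Kejriwal, M. (2009). Tests for a mean shift with good size and monotonic power. *Economics Letters* 102.

Lehmann, E. L. and Scheffé, H. (1950). Completeness, similar regions, and unbiased estimation. I. *Sankhyā* 10.

Leinster, T. and Willerton, S. (2013). On the asymptotic magnitude of subsets of Euclidean space. *Geom. Dedicata* 164.

Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* 27.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*.

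Yamazaki, D. and Kurozumi, E. (2015). Improving the finite sample performance of tests for a shift in mean. *J. Statist. Plann. Inference* 167.

Zou, C., Wang, G. and Li, R. (2020). Consistent selection of the number of change-points via sample-splitting. *Ann. Statist.* 48.
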